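# A class of lifted modulus-based matrix splitting methods with nearly linear cost for elliptic linear complementarity problems of any order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that linear complementarity problems of elliptic type can be solved with nearly linear work, without any maximum principle. The system matrix may be nonsymmetric. It is assumed to be coercive and bounded, with ratio $\kappa$, in a Sobolev-type trace norm on a $1$-separated set $X\subset[0,L]^d$. The dimension and the order are arbitrary but fixed. By replacing the unknowns with weighted copies, we obtain an equivalent modulus equation whose matrix can be split along a tree. The steps of the resulting method are implicit, and we solve them by a deterministic interior-point procedure. In exact real arithmetic, relative accuracy $\varepsilon$ is reached for every right-hand side with $\kappa^2(\log L)^{O(1)}\log(\kappa/\varepsilon)$ matrix-vector products and $\kappa^2|X|(\log L)^{O(1)}\log^2(\kappa/\varepsilon)$ other operations. The result covers finite difference models of the clamped plate on an arbitrary grid domain and of state-constrained optimal control on a cube. A variant covers Matérn kernel matrices on scattered points.

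**Keywords:** Linear complementarity problem; matrix splitting; iteration method; obstacle problem; complexity

**AMS classification:** 90C33, 65F10, 65K15, 65Y20

## 1 Introduction

Obstacle problems, contact problems and constrained optimal control problems lead, after discretization, to the linear complementarity problem (LCP): given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $z\in\mathbb R^n$ such that

$$v=Az+q\ge0,\quad z\ge0\quad\text{and}\quad z^Tv=0. \tag{1.1}$$

We denote it by LCP$(q,A)$, see [1]. Pivoting methods are expensive for large sparse matrices, so one usually rewrites (1.1) as an equation and iterates.

Let $\Omega$ be a positive diagonal matrix. The projected methods of Mangasarian [2] come from the equation $z=(z-\Omega(Az+q))_+$. Bai [3] put $z=(|x|+x)/\gamma$ with $\gamma>0$, took a splitting $A=M-N$, and used

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q .$$

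Wu and Li [4] avoided the change of variable and obtained the iteration

$$(\Omega+M)z^{(k+1)}=Nz^{(k)}+|(A-\Omega)z^{(k)}+q|-q. \tag{1.2}$$

They proved convergence under a spectral radius condition, which they verified for suitable splittings of $H_+$-matrices. Later variants are reviewed in [5].

The purpose of these methods is to solve large problems cheaply. Ideally, a discretized LCP should cost little more than the corresponding linear system. For second-order operators there is an extensive multigrid theory [6, 7], and Chen, Peng and Wang [8] gave a randomized algorithm with nearly linear running time when $A$ is a graph Laplacian.

For operators of higher order the situation is different. The matrix of a plate is not an $H$-matrix, there is no maximum principle, and replacing $z$ by $z_+$ can greatly increase the energy. On a grid with $n=L^d$ points its condition number has order $L^4$, so the standard estimate for the modified modulus method [9] gives order $L^2$ linear solves per digit. Path-following methods [10] use order $\sqrt n$ linear solves per digit, which means $n^{3/2}$ work even with an optimal linear solver. Preconditioners for linearized variational inequalities [11, 12] do not by themselves bound the number of nonlinear steps. Park [13] proved the scalability of a two-level Schwarz method for fourth-order inequalities, whose subproblems are again obstacle problems. To our knowledge, no nearly linear bound has been available for the plate obstacle problem in any dimension $d\ge2$.

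In this paper, we prove such a bound for every fixed order and dimension. The unknowns are attached to points of a $1$-separated set $X\subset[0,L]^d$. We assume only that $A$ is coercive and bounded, with ratio $\kappa$, in a Sobolev-type trace norm on $X$ (Definition 2.1). Theorem 5.2 then solves (1.1) to relative accuracy $\varepsilon$, in exact real arithmetic, with

$$\kappa^2(\log L)^{O(1)}\log(\kappa/\varepsilon)\ \text{ products with }A\quad\text{and}\quad \kappa^2|X|(\log L)^{O(1)}\log^2(\kappa/\varepsilon)\ \text{ other operations.}$$

No symmetry, sign pattern, strict complementarity or regularity of the contact set is required.

The derivation of (1.2) uses the fact that complementarity survives positive diagonal scaling. We observe that it also survives when each unknown is replaced by several copies, which share its residual with positive weights. With at most $3|X|$ copies in total, a matrix with the structure of a tree becomes a good splitting matrix, and an LCP on a tree can be solved quickly.

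Several ingredients come from earlier work. Our two stability estimates have the form of the fictitious space lemma [14]. Redundant semidefinite systems and weighted averages of copies are familiar from linear solvers [15, 16]. The tree is built from partitions of unity [17] arranged hierarchically, as in [18], and trees with few copies of each point also occur in metric embeddings [19]. Preconditioning a constrained problem by a tree-like problem is the strategy of [8]. Finally, linear and quadratic programs of small treewidth are known to admit randomized nearly linear algorithms [20, 21]. Our inner solver is a short deterministic version of that approach, with the potential function of [22] and the lazy updating of [23]. The new step is the reduction of an elliptic LCP, whose treewidth may be polynomially large, to polylogarithmically many problems on a tree.

The paper is arranged as follows. Section 2 defines the class of matrices and collects some lemmas. Section 3 presents the equivalent form and the method. Its convergence and its cost are analyzed in Sections 4 and 5. Section 6 verifies the assumption for three families of problems, and Section 7 concludes.

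## 2 Preliminaries

Throughout, we fix an integer $d\ge1$, a real number $s>d/2$ and an integer $m\ge s$. The positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $d,s,m$. An *operation* is an arithmetic operation, comparison, square root or exponential on real numbers. For a symmetric positive definite matrix $B$ we put $\|y\|_B=(y^TBy)^{1/2}$.

Let $L\ge2$. A function $\sigma:[0,\infty)\to(0,\infty)$ is an *admissible weight* if

(i) $\sigma(t)$ is nondecreasing and $t^{-2m}\sigma(t)$ is nonincreasing;

(ii) $\sigma$ is constant on $[0,1/L]$, $\sigma(1)=1$, and $\sigma(t)\ge t^{2s}$ for $t\ge1$.

For real functions on $\mathbb R^d$, define

$$\|u\|_\sigma^2=(2\pi)^{-d}\int\sigma(|\xi|)\,|\hat u(\xi)|^2\,d\xi .$$

An operator of order $2r\le 2m$ corresponds to $\sigma(t)=t^{2r}$ on $[1/L,1]$. The condition for $t\ge1$ makes point values meaningful, and puts no lower bound on $r$.

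Let $X\subset[0,L]^d$ be a set of *sites* which is $1$-separated, that is, $\|x-x'\|_\infty\ge1$ for distinct sites. Thus $|X|\le(L+1)^d$. The sites $x_1,\dots,x_n$ carry the unknowns, and the others, if any, are called *pinned*. The trace norm of $z\in\mathbb R^n$ is

$$\|z\|_X=\inf\{\|u\|_\sigma:\ u(x_i)=z_i\ (1\le i\le n),\ u=0\text{ at the pinned sites}\}.$$

**Definition 2.1** *The matrix $A$ is elliptic with constant $\kappa\ge1$ if, for all $z,z'\in\mathbb R^n$,*

$$z^TAz\ge\|z\|_X^2\quad\text{and}\quad z'^TAz\le\kappa\|z'\|_X\|z\|_X. \tag{2.1}$$

The data $X,L,\sigma,\kappa$ are regarded as known. For an elliptic matrix, (1.1) has a unique solution $z^*$, see [1]. Multiplying $A$ and $q$ by the same positive number does not change the solution, so the constant $1$ in (2.1) is only a normalization.

**Lemma 2.1** [4] *For any square matrix $A$ and positive diagonal matrix $\Omega$, a vector $z$ solves LCP$(q,A)$ if and only if $(\Omega+A)z=|(A-\Omega)z+q|-q$.*

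Let $\mathcal P$ be the space of polynomials of degree less than $m$ in $d$ variables. For a cube $G$, let $\Pi_G$ be the $L^2(G)$-orthogonal projection onto $\mathcal P$. The next lemma consists of the Bramble–Hilbert lemma, the equivalence of norms on $\mathcal P$, and the Sobolev embedding summed over unit cubes.

**Lemma 2.2** [24] *Let $G$ be a cube of side $2\ell$.*

(a) $\|u-\Pi_Gu\|_{L^2(G)}+\ell^{d/2}\|u-\Pi_Gu\|_{L^\infty(G)}\le C\ell^m|u|_{H^m(G)}$.

(b) *If $Q\subset G$ is a box with sides at least $\ell/2$ and $P\in\mathcal P$, then* $\ell^{|\beta|}\|\partial^\beta P\|_{L^\infty(G)}\le C\ell^{-d/2}\|P\|_{L^2(Q)}$.

(c) $\sum_{\nu\in\mathbb Z^d}\|u\|^2_{L^\infty(\nu+[0,1]^d)}\le C\|u\|_{H^s(\mathbb R^d)}^2$.

**Lemma 2.3** *Let $\ell>0$.*

(a) $\|u\|_\sigma^2\le C\sigma(1/\ell)\sum_{|\alpha|\le m}\ell^{2|\alpha|}\|\partial^\alpha u\|_{L^2}^2$.

(b) *Write $u=u'+u''$, where $u'$ contains the frequencies $|\xi|\le1/\ell$ and $u''$ the others. Then $\sigma(1/\ell)\big(\ell^{2m}|u'|_{H^m}^2+\|u''\|_{L^2}^2\big)\le C\|u\|_\sigma^2$. For $\ell=1$, also $\|u''\|_{H^s}\le C\|u\|_\sigma$.*

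(c) *Any values $(\varrho_x)_{x\in X}$ are interpolated by some $u$ with $\|u\|_\sigma\le C\|\varrho\|_2$. Moreover,*

$$cL^{-m}\|z\|_2\le\|z\|_X\le C\|z\|_2. \tag{2.2}$$

**Proof.** By (i),

$$\min\{1,(\ell t)^{2m}\}\le\sigma(t)/\sigma(1/\ell)\le\max\{1,(\ell t)^{2m}\}.$$

Together with (ii) and Plancherel's theorem, this gives (a) and (b).

For (c), take $u=\sum_x\varrho_x\psi(\cdot-x)$, where $\psi$ is smooth, supported in $(-\frac12,\frac12)^d$, and $\psi(0)=1$. The supports are disjoint, so (a) with $\ell=1$ gives the first claim and the upper bound in (2.2). The lower bound follows from Lemma 2.2(c) and $\sigma(t)\ge L^{-2m}\max\{1,t\}^{2s}$. □

## 3 Lifted modulus-based matrix splitting method

A *lifting* consists of $\hat n$ indices $\tau$, called copies, a map $\pi$ from the copies onto $\{1,\dots,n\}$, and weights $e_\tau>0$ with $\sum_{\pi(\tau)=i}e_\tau=1$ for every $i$. Define the copying matrix $R$ and the averaging matrix $E$ by

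$$(Rz)_\tau=z_{\pi(\tau)},\qquad (Ey)_i=\sum_{\pi(\tau)=i}e_\tau y_\tau .$$

Then $ER=I$. Put $\hat A=E^TAE$ and $\hat q=E^Tq$.

**Theorem 3.1** *Let $\Omega$ be a positive diagonal matrix of order $\hat n$. If $z$ solves the LCP (1.1), then $y=Rz$ solves*

$$(\Omega+\hat A)y=|(\hat A-\Omega)y+\hat q|-\hat q. \tag{3.1}$$

*Conversely, if $y$ solves (3.1), then $z=Ey$ solves the LCP (1.1).*

**Proof.** By Lemma 2.1, (3.1) is equivalent to LCP$(\hat q,\hat A)$. In both directions $z=Ey$. With $v=Az+q$, we have

$$(\hat Ay+\hat q)_\tau=e_\tau v_{\pi(\tau)}\quad\text{and}\quad y^T(\hat Ay+\hat q)=z^Tv .$$

Hence $\hat Ay+\hat q\ge0$ if and only if $v\ge0$, and the two orthogonality conditions coincide. Finally, $R$ and $E$ preserve nonnegativity. □

**Method 3.1** *Let $\hat A=M-N$ with $M$ symmetric positive definite, and let $T\ge2$ be an integer. Given $z^{(0)}\ge0$, for $k=0,1,2,\dots$ put $y^{(0)}=Rz^{(k)}$, compute $y^{(1)},\dots,y^{(T-1)}$ from*

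$$(\Omega+M)y^{(t+1)}=Ny^{(t)}+|(M-\Omega)y^{(t+1)}-Ny^{(t)}+\hat q|-\hat q, \tag{3.2}$$

*and set*

$$z^{(k+1)}=\frac1T\sum_{t=0}^{T-1}Ey^{(t)}.$$

Unlike (1.2), the step (3.2) has the new iterate inside the modulus. By Lemma 2.1 it is LCP$(\hat q-Ny^{(t)},M)$, as in the classical splitting scheme [1, Chapter 5]. It has a unique solution, which does not depend on $\Omega$. We now choose the lifting and $M$ so that this problem is cheap and $T$ is small.

Let $J_0$ be the least integer with $\frac12(\frac32)^{J_0}\ge3L$, and put

$$J=dJ_0=O(\log L),\qquad \ell_j=\tfrac12(\tfrac32)^{J_0-\lfloor j/d\rfloor}\quad(0\le j\le J).$$

Fix $\phi\in C^m(\mathbb R)$ which is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is a strictly increasing polynomial on $[0,1]$. We build a binary tree of depth $J$. Each node $\tau$ has a box $Q_\tau$, two functions $W_\tau,V_\tau$ on $\mathbb R^d$, and the set $X_\tau=\{x\in X:W_\tau(x)>0\}$. Superscripts denote coordinates. At the root,

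$$Q_\tau=[-L,\ell_0-L]^d,\qquad W_\tau(x)=\prod_{i=1}^d\phi(1+x^i/L)\,\phi(2-x^i/L),\qquad V_\tau=1 .$$

A node $\tau$ of depth $j<J$ is split in the coordinate $i=1+(j\bmod d)$, in which $Q_\tau$ has length $\ell_j$. Divide the middle third of $Q_\tau$ in this coordinate into $J$ equal open slabs. Choose a slab $b<x^i<b+\ell_j/(3J)$ that contains at most $|X_\tau|/J$ points of $X_\tau$. Put

$$\chi_+(x)=\phi\big(3J(x^i-b)/\ell_j\big),\qquad\chi_-=1-\chi_+ .$$

The boxes of the children $\tau_+$ and $\tau_-$ are the upper and the lower two thirds of $Q_\tau$, and

$$W_{\tau_\pm}=W_\tau\chi_\pm,\qquad V_{\tau_\pm}=V_\tau(\chi_\pm+1/J).$$

A child with $X_{\tau_\pm}=\emptyset$ is discarded.

Let $\mathcal T_j$ be the set of nodes of depth $j$. For $\tau\in\mathcal T_j$, the sides of $Q_\tau$ lie between $\frac23\ell_j$ and $\ell_j$, and $W_\tau$ vanishes outside $Q_\tau$. Since $\ell_J=\frac12$, the set $X_\tau$ of a leaf consists of a single site $x_\tau$.

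**Lemma 3.1** *For $0\le j\le J$ and $\tau\in\mathcal T_j$, the following hold.*

(a) $|\mathcal T_j|\le\sum_{\rho\in\mathcal T_j}|X_\rho|\le3|X|$.

(b) *For $x\in X$, $W_\tau(x)$ is the sum of $W_\rho(x)$ over the leaves $\rho$ of the subtree of $\tau$. At the root this value is $1$.*

(c) $0\le W_\tau\le V_\tau$, $\ V_\tau\ge J^{-J}$, *and* $\sum_{\rho\in\mathcal T_j}V_\rho\le8$ *on* $\mathbb R^d$.

(d) $|\partial^\alpha W_\tau|\le C(J^2/\ell_j)^{|\alpha|}V_\tau$ *for* $|\alpha|\le m$.

**Proof.** A site passes to both children only if it lies in the chosen slab. So the sum in (a) is at most $(1+1/J)^j|X|\le3|X|$. Parts (b) and (c) follow from $\chi_++\chi_-=1$ and $(1+2/J)^J\le8$.

For (d), write $W_\tau=\chi_0\chi_1\cdots\chi_j$ along the path from the root, where $\chi_0$ is the root function. Then $V_\tau=\tilde\chi_0\cdots\tilde\chi_j$, where $\tilde\chi_0=1$ and $\tilde\chi_i=\chi_i+1/J$ for $i\ge1$. For $1\le|\beta|\le m$,

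$$|\partial^\beta\chi_i|\le C(J/\ell_i)^{|\beta|}\le C(J^2/\ell_i)^{|\beta|}\tilde\chi_i .$$

In each term of the Leibniz rule at most $m$ factors are differentiated. Hence

$$|\partial^\alpha W_\tau|\le C\Big(\sum_{i\le j}J^2/\ell_i\Big)^{|\alpha|}V_\tau ,$$

and $\sum_{i\le j}1/\ell_i\le3d/\ell_j$ gives (d). □

We call a leaf *free* if its site is not pinned. The free leaves are our copies, with $\pi(\tau)=i$ when $x_\tau=x_i$, and with $e_\tau=W_\tau(x_\tau)$. By Lemma 3.1 this is a lifting with $\hat n\le3|X|$.

For $P\in\mathcal P$ and $\tau\in\mathcal T_j$, put

$$[P]_j=\sum_{|\beta|<m}\ell_j^{2|\beta|}(\partial^\beta P)^2,\qquad |P|_\tau^2=\sigma(1/\ell_j)\int_{Q_\tau}V_\tau\,[P]_j\,dx .$$

Attach a polynomial $P_\tau\in\mathcal P$ to every node. Let $\tau'$ denote the parent of $\tau$, with $P_{\tau'}=0$ if $\tau$ is the root. Extend $y\in\mathbb R^{\hat n}$ by zero to the pinned leaves, and define the symmetric matrix $B$ by

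$$y^TBy=\min_P\mathcal E(P,y),\qquad \mathcal E(P,y)=\sum_\tau|P_\tau-P_{\tau'}|_\tau^2+\sum_{\tau\in\mathcal T_J}V_\tau(x_\tau)\big(y_\tau-P_\tau(x_\tau)\big)^2. \tag{3.3}$$

The form $\mathcal E$ is positive definite in $(P,y)$, so its Schur complement $B$ is positive definite. Our splitting matrix $M$ will be a multiple of $B$.

The matrix $B$ is never formed. Elimination from the leaves to the root and back substitution give the minimizing $P$, and then $(By)_\tau=V_\tau(x_\tau)(y_\tau-P_\tau(x_\tau))$. This takes $O(|X|J)$ operations. Each $V_\tau$ is a product of $d$ univariate piecewise polynomials with $O(J)$ pieces of degree $O(J)$. Thus each form $|\cdot|_\tau^2$ is computed exactly in $O(J^3)$ operations, and the whole construction takes $O(|X|J^4)$.

## 4 Convergence analysis

We begin with a convergence condition for an arbitrary lifting.

**Theorem 4.1** *Let $A$ satisfy (2.1). Suppose that a lifting, a symmetric positive definite matrix $B$ and numbers $K_E,K_R\ge1$ satisfy*

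$$\|Ey\|_X^2\le K_E\|y\|_B^2\quad\text{and}\quad\|Rz\|_B^2\le K_R\|z\|_X^2\qquad\text{for all }y,z. \tag{4.1}$$

*In Method 3.1, take $M=B/\theta$ with $\theta=1/(\kappa^2K_E)$, and $T=\lceil4\kappa^2K_EK_R\rceil$. If every step (3.2) is solved with an error at most $\delta\ge0$ in the norm $\|\cdot\|_B$, then*

$$\|z^{(k+1)}-z^*\|_X\le\tfrac12\|z^{(k)}-z^*\|_X+\sqrt{K_E}\,T\delta, \tag{4.2}$$

*and the inner iterates satisfy $\|y^{(t)}-Rz^*\|_B\le\sqrt{K_R}\,\|z^{(k)}-z^*\|_X+T\delta$.*

**Proof.** The exact step maps $y$ to the projection $F(y)$ of $y-\theta B^{-1}(\hat Ay+\hat q)$ onto the nonnegative orthant in the norm $\|\cdot\|_B$. By Theorem 3.1, $F(Rz^*)=Rz^*$. For any vector $w$,

$$\|B^{-1}\hat Aw\|_B=\max_{\|y\|_B=1}(Ey)^TA(Ew)\le\kappa\sqrt{K_E}\,\|Ew\|_X .$$

Therefore

$$\|w-\theta B^{-1}\hat Aw\|_B^2\le\|w\|_B^2-(2\theta-\theta^2\kappa^2K_E)\|Ew\|_X^2=\|w\|_B^2-\theta\|Ew\|_X^2 .$$

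Since the projection is nonexpansive,

$$\|F(y)-F(\tilde y)\|_B^2\le\|y-\tilde y\|_B^2-\theta\|E(y-\tilde y)\|_X^2. \tag{4.3}$$

First let $\delta=0$. Take $y=y^{(t)}$ and $\tilde y=Rz^*$ in (4.3), and sum over $t$. This gives

$$\theta\sum_{t=0}^{T-1}\|Ey^{(t)}-z^*\|_X^2\le\|R(z^{(k)}-z^*)\|_B^2\le K_R\|z^{(k)}-z^*\|_X^2 .$$

As $K_R/(\theta T)\le\frac14$, convexity yields (4.2). The bound on $y^{(t)}$ also follows from (4.3).

If $\delta>0$, then (4.3) shows that the computed $y^{(t)}$ differs from the exact one by at most $t\delta$ in the norm $\|\cdot\|_B$. This adds the stated error terms. □

Next, we verify (4.1) for the tree of Section 3.

**Lemma 4.1** *For the matrix (3.3), $\|Ey\|_X^2\le CJ^{4m+1}\|y\|_B^2$.*

**Proof.** Let $P$ attain the minimum in (3.3). Put $D_\tau=P_\tau-P_{\tau'}$ and

$$u_j=\sum_{\tau\in\mathcal T_j}W_\tau D_\tau,\qquad \varrho_x=\sum_{\tau\in\mathcal T_J:\,x_\tau=x}W_\tau(x)\big(y_\tau-P_\tau(x)\big)\quad(x\in X).$$

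By Lemma 3.1(b) and telescoping along the paths of the tree,

$$\sum_{j=0}^Ju_j(x)=\sum_{\tau\in\mathcal T_J}W_\tau(x)P_\tau(x)\qquad(x\in X).$$

So $\sum_ju_j(x)+\varrho_x$ equals $(Ey)_i$ at $x=x_i$ and vanishes at the pinned sites.

By convexity and $W_\tau\le V_\tau$, the number $\|\varrho\|_2^2$ is at most the second sum in $\mathcal E(P,y)$. Lemma 2.3(c) gives an interpolant $u_{J+1}$ of $\varrho$ with $\|u_{J+1}\|_\sigma\le C\|\varrho\|_2$.

For $j\le J$ and $|\alpha|\le m$, the Leibniz rule, Lemma 3.1(c),(d) and the Cauchy–Schwarz inequality give

$$\ell_j^{2|\alpha|}|\partial^\alpha u_j|^2\le CJ^{4m}\Big(\sum_{\tau\in\mathcal T_j}1_{Q_\tau}V_\tau[D_\tau]_j^{1/2}\Big)^2\le8CJ^{4m}\sum_{\tau\in\mathcal T_j}1_{Q_\tau}V_\tau[D_\tau]_j .$$

Integrating and using Lemma 2.3(a), we obtain $\|u_j\|_\sigma^2\le CJ^{4m}\sum_{\tau\in\mathcal T_j}|D_\tau|_\tau^2$. Consequently,

$$\|Ey\|_X^2\le(J+2)\sum_{j=0}^{J+1}\|u_j\|_\sigma^2\le CJ^{4m+1}\mathcal E(P,y).\qquad\square$$

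**Lemma 4.2** *For the matrix (3.3), $\|Rz\|_B^2\le CJ\|z\|_X^2$.*

**Proof.** Let $u$ be any function allowed in the definition of $\|z\|_X$, and let $y=Rz$. Then $y_\tau=u(x_\tau)$ at every leaf.

Let $\mathcal G_j$ be the family of cubes $\ell_j(\nu+[0,2]^d)$, $\nu\in\mathbb Z^d$. These cubes have bounded overlap. Put $\omega_G=\|u-\Pi_Gu\|_{L^2(G)}^2$. Split $u=u'+u''$ at the frequency $1/\ell_j$. Lemma 2.2(a) gives

$$\omega_G\le C\big(\ell_j^{2m}|u'|^2_{H^m(G)}+\|u''\|^2_{L^2(G)}\big)\qquad(G\in\mathcal G_j),$$

and so, by Lemma 2.3(b),

$$\sigma(1/\ell_j)\sum_{G\in\mathcal G_j}\omega_G\le C\|u\|_\sigma^2. \tag{4.4}$$

For $\tau\in\mathcal T_j$, choose $G_\tau\in\mathcal G_j$ containing $Q_\tau$, and take $P_\tau=\Pi_{G_\tau}u$. We estimate the terms of $\mathcal E(P,y)$.

Since $\sigma(1/\ell_0)=\sigma(0)$, Lemma 2.2(b) bounds the root term by $C\sigma(0)\|u\|_{L^2}^2\le C\|u\|_\sigma^2$.

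For $1\le j\le J$, group the nodes $\tau\in\mathcal T_j$ according to the pair $(G,G')=(G_\tau,G_{\tau'})$. All nodes in a group have the same difference $D=\Pi_Gu-\Pi_{G'}u$. For any one of them, $Q_\tau\subset G\cap G'$, and Lemma 2.2(b) gives

$$\int_G[D]_j\,dx\le C\|D\|_{L^2(Q_\tau)}^2\le C(\omega_G+\omega_{G'}).$$

Because $\sum_{\tau\in\mathcal T_j}V_\tau\le8$, the whole group contributes at most $C\sigma(1/\ell_j)(\omega_G+\omega_{G'})$, however many nodes it has. Each cube occurs in boundedly many pairs, and $\sigma(1/\ell_j)\le C\sigma(1/\ell_{j-1})$. By (4.4), depth $j$ contributes at most $C\|u\|_\sigma^2$.

For the second sum in $\mathcal E$, group the leaves according to $(G_\tau,x_\tau)$. A cube of $\mathcal G_J$ contains at most $2^d$ sites. Splitting $u$ at frequency $1$ and using Lemmas 3.1(c), 2.2 and 2.3(b), we bound this sum by

$$C\sum_{G\in\mathcal G_J}\|u-\Pi_Gu\|_{L^\infty(G)}^2\le C\big(|u'|_{H^m}^2+\|u''\|_{H^s}^2\big)\le C\|u\|_\sigma^2 .$$

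Thus $\mathcal E(P,y)\le CJ\|u\|_\sigma^2$, and we take the infimum over $u$. □

From now on, the lifting and $B$ are those of Section 3, $K_E=CJ^{4m+1}$, $K_R=CJ$, and $M,T$ are as in Theorem 4.1. We have proved the following.

**Theorem 4.2** *Let $A$ be elliptic with constant $\kappa$. Then $T=O(\kappa^2\log^{4m+2}L)$, and Method 3.1 with exact steps satisfies*

$$\|z^{(k)}-z^*\|_X\le2^{-k}\|z^{(0)}-z^*\|_X$$

*for every $q$ and every nonnegative initial vector.*

## 5 Complexity analysis

A step (3.2) is LCP$(p,B)$ with

$$p=\theta E^T(AEy^{(t)}+q)-By^{(t)}. \tag{5.1}$$

We now solve this problem with nearly linear work. Only a rough bound on the spectrum of $B$ is needed.

**Lemma 5.1** *The eigenvalues of $B$ lie in $[1/\Gamma,8]$, where $\Gamma=C|X|J^{J+1}L^{2m}$. In particular, $\log\Gamma=O(J^2)$.*

**Proof.** Taking $P=0$ in (3.3) gives the upper bound. For the lower bound, let $P$ be the minimizer. Write $y_\tau$ as the sum of $y_\tau-P_\tau(x_\tau)$ and the $J+1$ numbers $(P_\rho-P_{\rho'})(x_\tau)$, where $\rho$ runs along the path from the root to $\tau$. Using Lemma 2.2(b), $V_\rho\ge J^{-J}$ and $\sigma\ge L^{-2m}$, we get $y_\tau^2\le CJ^{J+1}L^{2m}\mathcal E(P,y)$. Summing over $\tau$ completes the proof. □

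In the next two lemmas, $i$ runs over the free leaves. For $\mu>0$, $y\in(0,1)^{\hat n}$ and $v=By+p$, put

$$r_i=y_i(1-y_i)v_i/\mu+2y_i-1 .$$

The equation $r=0$ describes the central path of the logarithmic barrier on the unit cube. A *phase* keeps $\mu$ fixed and starts from a point with $\|r\|_\infty\le\frac18$. Let

$$\lambda=\lceil16\ln(8\hat n)\rceil,\qquad \vartheta=c_0/\lambda,$$

where $c_0$ is a small absolute constant.

Each free leaf stores a reference pair $(\bar y_i,\bar v_i)$, which is the value of $(y_i,v_i)$ at the current or an earlier moment of the phase. Let $\bar r_i$ be the corresponding residual, and put

$$h_i=\bar y_i(1-\bar y_i),\quad h_i'=1-2\bar y_i,\quad \gamma_i=1-2h_i+\bar r_ih_i',\quad g_i=\sinh(\lambda\bar r_i),$$

$$\eta_i=\big(h_i(v_i-\bar v_i)/\mu,\ (y_i-\bar y_i)/h_i\big)\in\mathbb R^2 .$$

The phase repeats the following. First, some reference pairs are reset to their current values, so that

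$$\|\eta_i\|_2\le\vartheta\quad\text{for all }i. \tag{5.2}$$

If now $\|g\|_2<\sqrt{\hat n}$, the phase ends. Otherwise it makes the *move* $y\leftarrow y+\Delta y$, where

$$(\bar\Omega+B)\Delta y=t\varphi,\qquad\bar\Omega=\operatorname{diag}(\mu\gamma_i/h_i^2),\quad\varphi_i=-\mu g_i/h_i,\quad t=\vartheta/\|g\|_2. \tag{5.3}$$

**Lemma 5.2** *If $c_0$ is small enough, then $y\in(0,1)^{\hat n}$ and $\|r\|_\infty\le\frac14$ throughout the phase. A move changes the vectors $\eta_i$ by vectors $\zeta_i$ with $\sum_i\|\zeta_i\|_2^2\le64\vartheta^2$. The phase ends after at most $\sqrt{\hat n}/\vartheta$ moves, with $\|r\|_\infty\le\frac1{16}$.*

**Proof.** The constants in this proof are absolute. We argue by induction on the moves, so $|\bar r_i|\le\frac14$ and $\frac14\le\gamma_i\le\frac54$.

Write $\zeta_i=(a_i,b_i)$. By (5.3),

$$a_i+\gamma_ib_i=-tg_i,\qquad a^Tb=\Delta y^TB\Delta y/\mu\ge0 .$$

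Multiplying the first relation by $b_i$ and summing gives $\|b\|_2\le4\vartheta$. Then $\|a\|_2\le6\vartheta$, which proves the bound on $\zeta$. By (5.2), $\|\eta_i\|_2\le9\vartheta<1$ during the move, so $y_i$ stays in $(0,1)$.

If $\eta_i=(\alpha,\beta)$, direct expansion gives

$$r_i=\bar r_i+\alpha+\gamma_i\beta+h_i'\alpha\beta-h_i(\bar r_i+h_i'+\alpha)\beta^2 .$$

The last two terms have gradient $O(\vartheta)$ on the disc of radius $9\vartheta$. Hence $|r_i-\bar r_i|\le C\vartheta$ on this disc, and the move changes $r$ by

$$\Delta r=-tg+f,\qquad\|f\|_2\le C\vartheta^2 .$$

For small $c_0$, every number $x$ with $|x-\bar r_i|\le C\vartheta$ satisfies

$$\cosh(\lambda x)\le2(1+|g_i|),\qquad|\sinh(\lambda x)-g_i|\le Cc_0(1+|g_i|). \tag{5.4}$$

Let $\Phi=\sum_i\cosh(\lambda r_i)$. When a move is made, $\|g\|_2\ge\sqrt{\hat n}$. So (5.4) gives

$$\Phi\le4\sqrt{\hat n}\,\|g\|_2,\qquad \|\sinh(\lambda r)-g\|_2\le Cc_0\|g\|_2,\qquad\cosh(\lambda x)\le4\|g\|_2 .$$

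By Taylor's formula and $\|\Delta r\|_2\le2\vartheta$,

$$\begin{aligned}\Phi_{\rm new}&\le\Phi+\lambda\sinh(\lambda r)^T\Delta r+2\lambda^2\|g\|_2\|\Delta r\|_2^2\\&\le\Phi-(1-Cc_0)\lambda\vartheta\|g\|_2\le\Big(1-\frac{\lambda\vartheta}{8\sqrt{\hat n}}\Big)\Phi ,\end{aligned}$$

provided that $Cc_0\le\frac12$.

Initially $\Phi\le\hat ne^{\lambda/8}$, and always $\Phi\ge\hat n$. This bounds the number of moves. It also gives $|r_i|\le\frac18+\ln(2\hat n)/\lambda\le\frac14$, which closes the induction. At the end, (5.4) gives $\cosh(\lambda r_i)\le4\sqrt{\hat n}$, and so $|r_i|\le\ln(8\sqrt{\hat n})/\lambda\le\frac1{16}$. □

Writing down every move would cost order $\hat n^{3/2}$ operations or more. The tree allows us to postpone most of this work.

**Lemma 5.3** *A phase, including the computation of its final vectors $y$ and $v$, can be carried out in $O(|X|J^4)$ operations.*

**Proof.** The vector $\Delta y$ in (5.3) is the $w$-part of the minimizer of

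$$\mathcal E(P,w)+w^T\bar\Omega w-2t\varphi^Tw .$$

The terms belonging to the subtree of a node $\tau$ depend on the rest only through the *message* $\mathbf m=(P_{\tau'},t)\in\mathcal P\times\mathbb R$. Their minimizer is a linear function of $\mathbf m$, and this function depends only on the reference pairs in that subtree. In particular, $\zeta_i=Z_{i\tau}\mathbf m$ for each free leaf $i$ of the subtree, with a linear map $Z_{i\tau}$. At $\tau$ we store three objects of bounded size:

- the minimum of the subtree terms, as a quadratic form in $\mathbf m$;
- the linear map $F_\tau:\mathbf m\mapsto(P_\tau,t)$, which gives the message of the children;
- the quadratic form $H_\tau(\mathbf m)=\sum_i\|Z_{i\tau}\mathbf m\|_2^2$.

At a free leaf we also store $Z_{ii}$. If $i$ lies in the subtree of a child $\rho$ of $\tau$, then $Z_{i\tau}=Z_{i\rho}F_\tau$. So the objects of a node are obtained from those of its children in $O(1)$ operations, by eliminating $P_\tau$.

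Each node also has a buffer $\mathbf b_\tau\in\mathcal P\times\mathbb R$. Initially all reference pairs are current and all buffers vanish. We maintain

$$\eta_i=\sum_\tau Z_{i\tau}\mathbf b_\tau, \tag{5.5}$$

where $\tau$ runs along the path from the root to $i$. There are three actions.

1. A *move* adds $(0,t)$ to the buffer of the root.
2. A *push* at an inner node $\tau$ adds $F_\tau\mathbf b_\tau$ to the buffers of its children and clears $\mathbf b_\tau$.
3. A *reset* of a free leaf $i$ pushes its ancestors from the root downwards and reads the current $(y_i,v_i)$ from (5.5). It makes this the reference pair and clears $\mathbf b_i$. It then updates $\|g\|_2^2$ and recomputes the stored objects along the path.

All three preserve (5.5). For a reset, the reason is that the maps $Z_{j\tau}$ change only for nodes $\tau$ on the path, whose buffers are then zero. A move or a push costs $O(1)$, and a reset costs $O(J)$.

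Call $\tau$ *heavy* if $H_\tau(\mathbf b_\tau)^{1/2}>\vartheta/(J+1)$. After each move, as long as there is a heavy node, we treat it by a push if it is an inner node and by a reset if it is a leaf. Pinned leaves are never heavy. The heavy nodes are kept in a list, and a node is retested only when its buffer changes. When none is heavy, (5.5) implies (5.2).

To count the treatments, put

$$\Psi=\sum_i\Psi_i,\qquad\Psi_i=\sum_\tau\big(J+1-\operatorname{depth}\tau\big)\|Z_{i\tau}\mathbf b_\tau\|_2 ,$$

with $\tau$ as in (5.5). Initially $\Psi=0$. By Lemma 5.2, a move raises $\Psi$ by at most $8(J+1)\vartheta\sqrt{\hat n}$, so all moves together raise it by at most $8(J+1)\hat n$.

Pushes and resets raise no $\Psi_i$. A push at $\tau$ lowers $\Psi$ by at least $\sum_i\|Z_{i\tau}\mathbf b_\tau\|_2\ge H_\tau(\mathbf b_\tau)^{1/2}$, and a reset of $i$ lowers $\Psi_i$ to zero. Thus every treatment lowers $\Psi$ by more than $\vartheta/(J+1)$. The number of treatments is therefore at most $8(J+1)^2\hat n/\vartheta=O(|X|J^3)$, and each costs $O(J)$.

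At the end, one push at every inner node, from the root downwards, recovers $y$ and $v$. This and the initial computation of the stored objects cost $O(|X|J)$. □

**Theorem 5.1** *Let $B$ be the matrix (3.3), let $y^*$ solve LCP$(p,B)$, and let $0<\delta\le\frac12$. A vector $y\ge0$ with $\|y-y^*\|_B\le\delta\|p\|_2$ can be computed in $O(|X|J^4\log(\Gamma/\delta))$ operations.*

**Proof.** We may assume $p\ne0$ and scale it so that $\|p\|_2=1/\Gamma$. Then $\|y^*\|_B^2=-p^Ty^*$ and Lemma 5.1 give $y^*\in[0,1]^{\hat n}$.

Start from $y=(\frac12,\dots,\frac12)^T$ and $\mu=20\sqrt{\hat n}$. Then $\|v\|_\infty\le5\sqrt{\hat n}$, so $\|r\|_\infty\le\frac1{16}$. Whenever $\|r\|_\infty\le\frac1{16}$, we have $|y_i(1-y_i)v_i/\mu|\le\frac{17}{16}$. Replacing $\mu$ by $\frac{17}{18}\mu$ then leaves $\|r\|_\infty\le\frac18$, and one phase restores the bound $\frac1{16}$.

We estimate the error after a phase. If $v_i\ge0$, then

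$$(y_i-y_i^*)v_i\le y_iv_i=\mu\frac{1-2y_i+r_i}{1-y_i}\le\tfrac54\mu .$$

If $v_i<0$, then

$$(y_i-y_i^*)v_i\le(1-y_i)|v_i|=\mu\frac{2y_i-1-r_i}{y_i}\le\tfrac54\mu .$$

With $v^*=By^*+p$ we have $(y-y^*)^Tv^*=y^Tv^*\ge0$. Hence

$$\|y-y^*\|_B^2=(y-y^*)^T(v-v^*)\le\tfrac54\hat n\mu .$$

This is at most $(\delta/\Gamma)^2$ after $O(\log(\Gamma/\delta))$ phases, and Lemma 5.3 bounds their cost. □

We can now prove the main result.

**Theorem 5.2** *Let $A$ be elliptic with constant $\kappa$, and let $0<\varepsilon\le\frac12$. For every $q\in\mathbb R^n$, a deterministic algorithm based on Method 3.1 computes $z\ge0$ with $\|z-z^*\|_2\le\varepsilon\|z^*\|_2$. It uses*

$$O\big(\kappa^2\log^{4m+3}L\,\log(\kappa/\varepsilon)\big)$$

*products of $A$ with a vector, and*

$$O\big(\kappa^2|X|\log^{4m+9}L\,\log^2(\kappa/\varepsilon)\big)$$

*other operations, including the construction of the splitting.*

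**Proof.** If $q\ge0$, then $z^*=0$. Otherwise let $q_-=\max\{-q,0\}$. By (2.1) and (2.2), with $\Lambda=C\kappa L^{2m}$,

$$z^TAz\ge\Lambda^{-1}\|z\|_2^2,\qquad\|A\|_2\le\Lambda. \tag{5.6}$$

From $z^{*T}Az^*=-q^Tz^*\le q_-^Tz^*$ and $q_-\le|Az^*|$, we obtain

$$\Lambda^{-1}\|q_-\|_2\le\|z^*\|_2\le\Lambda\|q_-\|_2 .$$

Thus $\|Az^*\|_\infty\le\Lambda^2\|q_-\|_2$. If $q_i>2\Lambda^2\|q_-\|_2$, then $z_i^*=0$, and lowering $q_i$ to this threshold does not change the solution. Do this for all such $i$, and then scale so that $\|q\|_2=1$. Now

$$(2\sqrt n\,\Lambda^3)^{-1}\le\|z^*\|_2\le\Lambda .$$

So it suffices to reach the absolute error $\varepsilon'=\varepsilon/(2\sqrt n\,\Lambda^3)$, where $\log(1/\varepsilon')=O(J\log(\kappa/\varepsilon))$.

Run Method 3.1 from $z^{(0)}=0$. Solve each step by Theorem 5.1, with the absolute tolerance $\delta=c\,\varepsilon'L^{-m}/(\sqrt{K_E}\,T)$ for a small $c$. All iterates are nonnegative, and (4.2) gives

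$$\|z^{(k)}-z^*\|_X\le2^{-k}C\Lambda+2\sqrt{K_E}\,T\delta .$$

By (2.2), the Euclidean error is at most $\varepsilon'$ for some $k=O(J\log(\kappa/\varepsilon))$. The total number of steps is at most $kT=O(\kappa^2J^{4m+3}\log(\kappa/\varepsilon))$, and each needs one product with $A$.

By the bound on the inner iterates in Theorem 4.1, all vectors (5.1) satisfy $\|p\|_2\le(\kappa L)^{O(1)}$. So Theorem 5.1 and Lemma 5.1 bound the cost of one step by $O(|X|J^6\log(\kappa/\varepsilon))$. Since $J=O(\log L)$, the theorem follows. □

**Corollary 5.1** *Let $A$ be symmetric and nonsingular, and let $A^{-1}$ be elliptic with constant $\kappa$. Then the accuracy of Theorem 5.2 is reached with $O(U)$ products with $A$ and $O(|X|U)$ other operations, where $U=\big(\kappa\log(L/\varepsilon)\big)^{O(1)}$.*

**Proof.** Put $S=A^{-1}$. The bounds (5.6) hold for both $A$ and $S$. So we may prepare $q$ as in the preceding proof and aim at an absolute error. The vector $v^*=Az^*+q$ solves LCP$(-Sq,S)$, and $z^*=S(v^*-q)$. Apply Method 3.1 to this problem to find $v$ with $\|v-v^*\|_2\le\varepsilon'/(2\Lambda)$. Then compute $S(v-q)$ with error at most $\varepsilon'/2$, and return its positive part.

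The steps need only the products $S(Ey^{(t)}-q)$. An error $f$ in such a product changes the solution of the step by at most $\theta\|E^Tf\|_{B^{-1}}\le\sqrt\Gamma\,\|f\|_2$ in the norm $\|\cdot\|_B$. It can therefore be included in the tolerance of Theorem 4.1.

To approximate $Sx$, let $H=R^TBR$. By (2.1), (4.1) and $ER=I$, the eigenvalues of $HA$ lie in $[1/(\kappa K_E),K_R]$. Hence the iteration

$$w\leftarrow w+K_R^{-1}H(x-Aw)$$

converges to $Sx$ in the norm $\|\cdot\|_A$ with factor $1-1/(\k_{}appa K_EK_R)$. All required relative accuracies have logarithms of size $O(J^2\log(\kappa/\varepsilon))$, which gives the stated cost. □

## 6 Examples

In this section, we prove that Definition 2.1 holds for three families of problems. We report no numerical experiments.

Let $\Delta$ be the $(2d+1)$-point Laplacian on $\mathbb Z^d$. Fix an integer $r\ge1$ and let

$$\mathcal L=\sum_{j=0}^ra_j(-\Delta)^j,\qquad a_j\ge0,\quad\sum_ja_j=1 .$$

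Take $s=m=\max\{r,d\}$ and the admissible weight

$$\sigma(t)=\sum_ja_j\max\{t,1/L\}^{2j}\quad(t\le1),\qquad\sigma(t)=t^{2m}\quad(t\ge1).$$

**Lemma 6.1** *If $X\subset\mathbb Z^d$, then, uniformly in the coefficients $a_j$,*

$$\|z\|_X^2\asymp\inf_w\big\{w^T\mathcal Lw+\sigma(0)\|w\|_2^2\big\},$$

*where $w\in\ell^2(\mathbb Z^d)$ equals $z_i$ at $x_i$ and vanishes at the pinned sites.*

**Proof.** On $[-\pi,\pi]^d$ the symbol of $-\Delta$ is comparable to $|\xi|^2$. So the expression in braces is comparable to

$$I(w)=\int_{[-\pi,\pi]^d}\sigma(|\xi|)|\hat w(\xi)|^2d\xi .$$

The interpolant $u$ of $w$ with frequencies in $[-\pi,\pi]^d$ has $\|u\|_\sigma^2=(2\pi)^{-d}I(w)$.

Conversely, if $w$ is the restriction of $u$ to $\mathbb Z^d$, then $\hat w(\xi)=\sum_\nu\hat u(\xi+2\pi\nu)$. On $[-\pi,\pi]^d$,

$$\sum_\nu\frac1{\sigma(|\xi+2\pi\nu|)}\le\frac1{\sigma(|\xi|)}+C\le\frac C{\sigma(|\xi|)} .$$

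The Cauchy–Schwarz inequality now gives $I(w)\le C\|u\|_\sigma^2$. □

**Example 6.1** (clamped plates and polyharmonic operators). Let $\mathcal D\subset\mathbb Z^d\cap[r,L-r]^d$ be any set of $n$ points, and let $A$ be the principal submatrix of $\mathcal L$ on $\mathcal D$. Pin the lattice points outside $\mathcal D$ whose $\infty$-distance from $\mathcal D$ is at most $r$. Then $|X|\le(2r+1)^dn$.

Let $\tilde z$ be the extension of $z$ by zero. The discrete Friedrichs inequality and Jensen's inequality give $\tilde z^T(-\Delta)^j\tilde z\ge cL^{-2j}\|z\|_2^2$. Hence $\sigma(0)\|z\|_2^2\le Cz^TAz$, and the choice $w=\tilde z$ in Lemma 6.1 shows that $\|z\|_X^2\le Cz^TAz$.

Conversely, any allowed $w$ has the form $\tilde z+w'$, where $w'$ vanishes on $X$. Since $\mathcal L\tilde z$ is supported in $X$,

$$w^T\mathcal Lw=z^TAz+w'^T\mathcal Lw'\ge z^TAz .$$

Thus $z^TAz\asymp\|z\|_X^2$, and a constant multiple of $A$ is elliptic with $\kappa=O(1)$. By Theorem 5.2, the LCP is solved for every $q$ in

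$$O\big(n\log^{4m+9}L\,\log^2(1/\varepsilon)\big) \tag{6.1}$$

operations. If $\mathcal D$ is connected, we may take $L=O(n)$ after a translation. An arbitrary obstacle is absorbed into $q$ by shifting $z$.

The case $d=2$, $\mathcal L=\Delta^2$ is the thirteen-point scheme for the clamped plate. If $\mathcal D$ contains a $3\times3$ block, then the quadratic form of the comparison matrix of $A$ is negative on the indicator of that block, so $A$ is not an $H$-matrix.

Variable and nonsymmetric coefficients are covered as well. Write the principal submatrix of $(-\Delta)^r$ as $G^TG$, where $G$ lists the forward differences of order $r$. Suppose that $K$ satisfies $w^TKw\ge\|w\|_2^2$ and $\|K\|_2\le\kappa_0$. Then a constant multiple of $G^TKG$ is elliptic with $\kappa=O(\kappa_0)$.

**Example 6.2** (state-constrained optimal control). Let $L$ be an integer, and let $A_0$ be the Dirichlet matrix of $-\Delta$ on $\{1,\dots,L-1\}^d$. Consider the minimization of $\|z-z_{\rm d}\|_2^2+\alpha\|f\|_2^2$ subject to $A_0z=f$ and a pointwise lower bound on $z$. After a shift and a scaling, this is an LCP with

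$$A=a_0I+a_2A_0^2,\qquad a_0=\frac1{1+\alpha},\quad a_2=\frac\alpha{1+\alpha}.$$

Take $\mathcal L=a_0+a_2\Delta^2$ and $X=\{0,\dots,L\}^d$, with the boundary pinned. Every $w$ allowed in Lemma 6.1 satisfies $-\Delta w=A_0z$ at the interior points. Hence $w^T\mathcal Lw\ge z^TAz$.

Conversely, extend $z$ by odd reflections to a $2L$-periodic function $\tilde z$. Then $-\Delta\tilde z$ is the odd extension of $A_0z$. Put $w=\psi(\cdot/L)\tilde z$, where $\psi$ is smooth, has compact support, and equals $1$ on $[0,1]^d$. The eigenvalues of $A_0$ are at least $cL^{-2}$. So $\|w\|_2\le C\|z\|_2\le CL^2\|A_0z\|_2$ and

$$\|\Delta w\|_2\le C\big(\|A_0z\|_2+L^{-1}\|z\|_{A_0}+L^{-2}\|z\|_2\big)\le C\|A_0z\|_2 .$$

Again $z^TAz\asymp\|z\|_X^2$, and the bound (6.1) holds uniformly in $\alpha>0$.

**Example 6.3** (Matérn kernel matrices). Let $X=\{x_1,\dots,x_n\}\subset[0,L]^d$ be any $1$-separated set. For a length scale $1\le\rho\le L$, let

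$$a_{ij}=(2\pi)^{-d}\int_{\mathbb R^d}\frac{\cos\big(\xi^T(x_i-x_j)\big)}{(\rho^{-2}+|\xi|^2)^s}\,d\xi .$$

By the minimal norm property of kernel interpolation [25], $z^TA^{-1}z$ is the minimum of

$$(2\pi)^{-d}\int(\rho^{-2}+|\xi|^2)^s|\hat u|^2d\xi$$

over the interpolants $u$ of $z$. Hence $A^{-1}$ is elliptic with $\kappa=2^s$ for the weight $\sigma(t)=\max\{t,1/\rho\}^{2s}$. By Corollary 5.1, LCP$(q,A)$ is solved with $\log^{O(1)}(L/\varepsilon)$ products with the kernel matrix and $n\log^{O(1)}(L/\varepsilon)$ other operations.

## 7 Conclusion

In this paper, we have lifted the modulus equation of Wu and Li to weighted copies of the unknowns and split the lifted matrix along a tree. For sparse matrices that satisfy Definition 2.1 with bounded $\kappa$, in fixed dimension and order, this solves the LCP with work that is linear in the number of sites up to powers of $\log(L/\varepsilon)$. Convex averaging of the copies does the work that the maximum principle does for second-order problems.

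The result is a complexity bound in exact real arithmetic. Its logarithmic powers are large, and we have not studied rounding errors or practical performance. It concerns the implicit steps (3.2) and gives no new rate for the explicit iteration (1.2). It remains open whether the logarithms can be removed, and whether an explicit modulus-based iteration can attain nearly linear cost for plates.
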